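\documentclass{article}
\usepackage[a4paper,hmargin={2.54cm,2.54cm},vmargin={3.17cm,3.17cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\allowdisplaybreaks[4]

\title{\textbf{Asymptotic Acceleration of Inertial Bregman Proximal Gradient Algorithms for Nonconvex Subanalytic Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $\Psi=f+g$, where $f$ is smooth adaptable with respect to a strongly convex kernel and neither $f$ nor $g$ has to be convex. A Kurdyka--{\L}ojasiewicz exponent $\theta\in(\frac12,1)$ gives the Bregman Proximal Gradient (BPG) algorithm the rate $O(k^{-1/(2\theta-1)})$, whose order can be arbitrarily close to one. We prove that inertia improves this order. Suppose that $\Psi$ is lower semicontinuous, coercive and subanalytic, and that $f$ and the kernel have locally Lipschitz Hessians. We give an inertial BPG algorithm with momentum factor $1-\alpha/(k+2\alpha)$ that solves $O(\log k)$ BPG subproblems at iteration $k$. For all large enough $\alpha$, its iterates converge to a critical point and its values converge at a rate $O(k^{-q})$ with $q>2$. If the limit is a strict local minimizer, or a generic non-strict one, the rate is $O(k^{-2/(2\theta-1)})$, the square of the BPG rate. For $g=0$, the same upper bounds hold for Nesterov's extrapolation with a restart rule that acts only finitely often. The rates are asymptotic, and the constants and the threshold on $\alpha$ depend on the problem. In the proof, convexity is replaced by vector fields obtained from a Lipschitz stratification.
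\end{abstract}

\section{Introduction}
This paper is concerned with the composite problem
\begin{align*}
\inf\{\Psi(x):=f(x)+g(x):\ x\in\R^d\}, \tag{P}
\end{align*}
in which $f$ is smooth, $g$ is proper and lower semicontinuous, and both may be nonconvex. A typical instance is a quadratic inverse problem with a sparsity constraint \cite{BSTV}, where $f$ is a quartic polynomial and $g$ is the indicator function of a nonconvex set.

The Bregman Proximal Gradient (BPG) algorithm \cite{BBT,LFN,BSTV} does not need a globally Lipschitz gradient. It takes a kernel $h$ for which $(f,h)$ is smooth adaptable and iterates
$$x^{k+1}\in\arg\min_{x}\Big\{g(x)+\langle\nabla f(x^k),x-x^k\rangle+\frac1\lambda D_h(x,x^k)\Big\}.$$
If $\Psi$ has Kurdyka--{\L}ojasiewicz (KL) exponent $\theta\in(\frac12,1)$ at the limit $\tilde x$, the standard analysis \cite{AB,FGP,BSTV} gives
\begin{align}\label{Eq:BPGrate}
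\Psi(x^k)-\Psi(\tilde x)=O\big(k^{-\frac{1}{2\theta-1}}\big),\qquad \|x^k-\tilde x\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).
\end{align}
Teboulle \cite{Teb} raised the question of accelerating BPG. With this motivation, Zhang, Zhang and Peng \cite{ZZP} added to BPG the inertial term of iPiano \cite{iPiano} and proved convergence for nonconvex $g$. Versions with Nesterov's extrapolation are studied in \cite{BPGe,CoCaIn}. These analyses keep the inertia bounded away from the undamped case, and they do not give a better order than \eqref{Eq:BPGrate}. The question we address is whether inertia provably speeds up BPG on the nonconvex problem (P).

The known speed-ups are of three kinds.
\begin{itemize}
\item For convex problems, Nesterov's rate $O(k^{-2})$ \cite{Nes} extends to Bregman methods under additional conditions on the kernel \cite{HRX,Sci}, though not uniformly over all kernels \cite{DTAB}. The exponent $2/(2\theta-1)$ is obtained in \cite{ADR} for Nesterov's differential equation on convex functions with suitable growth and flatness.
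\item Convexity can be weakened to quasar-convexity \cite{HSS} or, locally, to a nondegenerate manifold of minimizers \cite{KW,GW}. Under fourth-order growth and further structural assumptions, adaptive steps give a nearly linear rate without inertia \cite{DDJ}. A KL inequality alone does not allow acceleration in the dimension-free worst case \cite{YFL}.
\item For general smooth functions with Lipschitz Hessian, inertial methods find an $\epsilon$-stationary point in about $\epsilon^{-7/4}$ steps \cite{CDHS,LL,MT}. Combined with a KL inequality, this gives the exponent $4/(7\theta-4)$ for $\theta>4/7$, which tends to $4/3$ as $\theta\to1$.
\end{itemize}
When the damping vanishes, even convergence of the iterates is delicate without convexity. For analytic potentials in continuous time, Haraux and Jendoubi \cite{HJ} prove it for damping $t^{-r}$ with $r$ small enough in terms of $\theta$. Nesterov's damping corresponds to $r=1$.

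We show that subanalyticity, the usual source of the KL property, can take the place of convexity in the asymptotic analysis. Convexity is used in Nesterov's argument through the inequality $\langle\xi,x-x^*\rangle\ge\Psi(x)-\min\Psi$ for $\xi\in\partial\Psi(x)$. For a coercive, lower semicontinuous and subanalytic $\Psi$ we construct, level by level, uniformly Lipschitz vector fields that play the role of $x-x^*$.

\textbf{Outline and Contributions.} Section 2 collects the tools. Section 3 states the assumptions: $\Psi$ is coercive and subanalytic, $h$ is strongly convex, and $f$ and $h$ have locally Lipschitz Hessians. It then gives two inertial algorithms. Algorithm \ref{Alg:1} allows nonconvex $g$ and uses a short bisection. Algorithm \ref{Alg:2} is Nesterov's extrapolation with restarts, for $g=0$. Section 4 begins with descent lemmas, and Section 4.1 treats stationary convergence.

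The main result is Theorem \ref{Thm:main} in Section 4.2. For damping $\alpha/(k+2\alpha)$ with $\alpha$ large enough, the iterates have finite length and $\Psi(x^k)-\Psi(\tilde x)\le Ck^{-q}$ for some $q>2$. Both exponents in \eqref{Eq:BPGrate} are doubled when the limit lies in a certain dense set of local minimizers, which contains all strict ones. Proposition \ref{Prop:lower} shows that the iteration of \cite{ZZP} has to be modified for this. The proofs are in the Appendix.

Our constants depend on the problem and are not explicit, so the results do not conflict with the lower bounds of \cite{DTAB,YFL}. We do not prove the doubling of the exponents at saddle points or at the remaining non-strict minimizers. At those points we obtain some $q>2$.

\section{Preliminaries}
The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $B_\rho(x)$ is the closed ball with center $x$ and radius $\rho$. We write $\hat\partial\Psi$ and $\partial\Psi$ for the Fr\'echet and limiting subdifferentials \cite{RW}. A point $x$ is critical if $0\in\partial\Psi(x)$.

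\begin{definition}
$\Psi$ has \emph{KL exponent} $\theta\in(0,1)$ at $\tilde x$ if there are $c,\rho>0$ such that
$$\dist(0,\partial\Psi(x))\ge c\,(\Psi(x)-\Psi(\tilde x))^\theta$$
whenever $x\in B_\rho(\tilde x)$ and $\Psi(\tilde x)<\Psi(x)<\Psi(\tilde x)+\rho$.
\end{definition}

\subsection{Smooth Adaptable Functions}
For a differentiable function $h$, put $D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.
\begin{definition}[\cite{BSTV}]
Let $h$ be convex. The pair $(f,h)$ is \emph{$L$-smooth adaptable} ($L$-smad) if $Lh-f$ and $Lh+f$ are convex.
\end{definition}

\subsection{Subanalytic Sets and Lipschitz Stratifications}
We call a function \emph{subanalytic} if its epigraph is a subanalytic set. Semialgebraic functions are examples, and so are their sums with real analytic functions. Bounded subanalytic sets belong to the o-minimal structure $\R_{\rm an}$, and ``definable'' always refers to this structure. We use the following standard facts \cite{vdDM}.
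\begin{itemize}
\item A definable family of nonempty sets has a definable selection.
\item A bounded definable curve $\omega(s)$ is, for small $s>0$, a convergent power series in $s^{1/r}$ for some integer $r\ge1$.
\item A nonempty definable set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$. The points near which $Y$ is a $C^1$ submanifold form an open dense subset of $Y$.
\end{itemize}
In addition, a definable lower semicontinuous function has finitely many critical values \cite{BDLS}.

Suppose that a compact set $X$ is partitioned into finitely many subanalytic $C^2$ submanifolds, called strata. Let $S^j$ be the union of the strata of dimension at most $j$, and let $T_P$ be the tangent space at $P$ of the stratum containing $P$. A vector field $w$ on a subset of $X$ is \emph{stratified} if $w(P)\in T_P$ at every point of its domain. We need the existence of Lipschitz stratifications in the sense of Mostowski \cite{Mos}, in the following form.

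\begin{theorem}[Parusi\'nski {\cite[Section 1]{Par}}; see also \cite{NV}]\label{Thm:strat}
Let $X\subset\R^n$ be compact and subanalytic. Let $X_1,\dots,X_r$ be compact subanalytic subsets of $X$, one of which is a single point. Then there are a partition of $X$ into strata and a constant $C_0$ such that:
\begin{enumerate}[(i)]
\item each $X_i$ is a union of strata, and each $S^j$ is closed;
\item if $j\ge1$ and $W$ is a closed set with $S^{j-1}\subset W\subset S^j$, then every $\ell$-Lipschitz stratified field on $W$ extends to a $C_0\ell$-Lipschitz stratified field on $X$.
\end{enumerate}
\end{theorem}

\section{Inertial Bregman Proximal Gradient Algorithms}
We study (P) under two assumptions.
\begin{assumption}\label{As:A}
\begin{enumerate}[(i)]
\item $f,h:\R^d\to\R$ are $C^2$ with locally Lipschitz Hessians, $h$ is $\sigma$-strongly convex, and $(f,h)$ is $L$-smad.
\item $g:\R^d\to(-\infty,\infty]$ is proper and lower semicontinuous.
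\item $\Psi(x)\to\infty$ as $\|x\|\to\infty$.
\end{enumerate}
\end{assumption}
\begin{assumption}\label{As:B}
$\Psi$ is subanalytic.
\end{assumption}
They hold, for instance, for coercive quadratic inverse problems with the kernel $\frac14\|x\|^4+\frac12\|x\|^2$ and an $\ell_1$ penalty or an $\ell_0$ constraint.

Fix a step size $0<\lambda<1/L$ and a starting point $x^0\in\dom g$, and put
$$\Omega:=\{x:\Psi(x)\le\Psi(x^0)\},\qquad \phi:=\lambda^{-1}h-f,\qquad m:=\sigma(\lambda^{-1}-L).$$
The set $\Omega$ is compact and $\phi$ is $m$-strongly convex. Let $T_\lambda(y)$ be the solution set of the BPG subproblem
\begin{align}\label{Eq:sub}
E_\lambda(y):=\min_x\big\{g(x)+f(y)+\langle\nabla f(y),x-y\rangle+\lambda^{-1}D_h(x,y)\big\}.
\end{align}
The function $E_\lambda$ is the Bregman forward--backward envelope of \cite{ATP}.

\begin{proposition}\label{Prop:1}
Under Assumption \ref{As:A}, $T_\lambda(y)$ is nonempty for every $y$. For $z\in T_\lambda(y)$ and $x\in\R^d$,
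\begin{align}\label{Eq:env}
E_\lambda(y)=\Psi(z)+D_\phi(z,y)\le\Psi(x)+D_\phi(x,y),\qquad \nabla\phi(y)-\nabla\phi(z)\in\hat\partial\Psi(z).
\end{align}
\end{proposition}

A \emph{damping sequence} is a sequence $\gamma_k\in(0,\frac12]$ with $\gamma_k\to0$ and $0\le\gamma_{k+1}^{-1}-\gamma_k^{-1}\le1$. It satisfies $\sum_k\gamma_k=\infty$. We put
$$\eta:=\limsup_{k\to\infty}\,(\gamma_{k+1}^{-1}-\gamma_k^{-1}).$$
The two main examples are
\begin{align}\label{Eq:examples}
\gamma_k=\frac{\alpha}{k+2\alpha}\quad(\alpha\ge1,\ \eta=1/\alpha),\qquad\qquad \gamma_k=\frac{\log(k+3)}{k+3}\quad(\eta=0).
\end{align}

The first algorithm maintains a heavy-ball velocity $u^k$ and takes a BPG step from a point of the segment $[x^k,x^k+u^k]$.

\begin{algorithm}[htb]
\caption{Inertial BPG with bisection}\label{Alg:1}
\begin{algorithmic}
\STATE \textbf{Data:} $0<\lambda<1/L$ and a damping sequence $\{\gamma_k\}$.
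\STATE \textbf{Initialization:} $x^0\in\dom g$ and $u^0=0$.
\STATE For $k=0,1,2,\dots$:
\STATE \quad 1. Take $\hat z^k\in T_\lambda(x^k+u^k)$ and put $\Delta_k=\max\{0,\Psi(x^k)-E_\lambda(x^k+u^k)\}$.
\STATE \quad 2. Set $[l,r]=[0,1]$. While $r-l>\gamma_k^2$, let $t=(l+r)/2$, and
\STATE \qquad\qquad set $l=t$ if $E_\lambda(x^k+tu^k)\le\Psi(x^k)-t\Delta_k$, and $r=t$ otherwise.
\STATE \quad 3. Put $y^k=x^k+lu^k$, take $z^k\in T_\lambda(y^k)$, and put $\xi^k=\nabla\phi(y^k)-\nabla\phi(z^k)$.
\STATE \quad 4. Let $x^{k+1}$ minimize $\Psi$ over $\{z^k,\hat z^k\}$.
\STATE \quad 5. Let $u^{k+1}$ be the projection of $(1-\gamma_k)u^k-\lambda\xi^k$ onto $B_1(0)$.
\end{algorithmic}
\end{algorithm}

Iteration $k$ solves at most $2+\lceil2\log_2(1/\gamma_k)\rceil=O(\log k)$ subproblems \eqref{Eq:sub} and uses no second derivatives. Bisection was used for related purposes in \cite{HSS,KL}. When $g=0$ it can be avoided, and the extrapolation of \cite{Nes,BPGe,CoCaIn} suffices, with a restart rule similar to those of \cite{LL,MT}.

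\begin{algorithm}[htb]
\caption{Inertial BPG with restarts, for $g=0$}\label{Alg:2}
\begin{algorithmic}
\STATE \textbf{Data:} $0<\lambda<1/L$, $\varepsilon>0$ and a damping sequence $\{\gamma_k\}$.
\STATE \textbf{Initialization:} $x^{-1}=x^0$.
\STATE For $k=0,1,2,\dots$:
\STATE \quad 1. If $k\ge1$ and $\|x^k-x^{k-1}\|\le\varepsilon\gamma_k$, put $\beta_k=1-\gamma_k$. Otherwise put $\beta_k=0$ (a restart).
\STATE \quad 2. Put $y^k=x^k+\beta_k(x^k-x^{k-1})$ and take $x^{k+1}\in T_\lambda(y^k)$.
\end{algorithmic}
\end{algorithm}

For Algorithm \ref{Alg:2} we write $z^k:=x^{k+1}$ and $\xi^k:=\nabla\phi(y^k)-\nabla\phi(z^k)$. Thus $\xi^k\in\hat\partial\Psi(z^k)$ in both algorithms.

\section{Convergence Analysis}
Assumptions \ref{As:A} and \ref{As:B} are in force from now on. The analysis rests on an auxiliary sequence $H_k\ge\Psi(x^k)$ and on momentum vectors $p^k$. Put
$$K_k:=\frac{H_k-H_{k+1}}{\gamma_k}.$$
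We need the following conditions to hold, with some constant $b$, for all large $k$.
\begin{description}
\item[(H1)] $\|x^{k+1}-x^k\|^2+\|z^k-x^k\|^2+\|p^{k+1}\|^2+\|\xi^k\|^2\le bK_k$.
\item[(H2)] $|\Psi(z^k)-H_k|\le bK_k$ and $\|\xi^k\|\le b$.
\item[(H3)] $\|p^{k+1}-p^k+\xi^k\|\le b\,(\gamma_k\sqrt{K_k}+K_k)$.
\end{description}
Condition (H1) is a sufficient decrease property whose constant vanishes like $\gamma_k$. Condition (H3) says that the subgradients accumulate in the momentum with little loss.

\begin{lemma}\label{Lem:1}
For Algorithm \ref{Alg:1}, the values $\Psi(x^k)$ are nonincreasing and $x^k,z^k\in\Omega$. There are $M,b>0$, independent of the damping sequence, such that (H1)--(H3) hold for all large $k$ with
$$H_k=\Psi(x^k)+M\|u^k\|^2,\qquad p^k=\lambda^{-1}u^k .$$
\end{lemma}

\begin{lemma}\label{Lem:2}
Let $g=0$. There is $\varepsilon_0\in(0,1]$, depending only on $f,h,\lambda,x^0$, with the following property. For Algorithm \ref{Alg:2} with $\varepsilon\le\varepsilon_0$ we have $x^k\in\Omega$, and (H1)--(H3) hold for $k\ge1$ with
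$$H_k=\Psi(x^k)+\tfrac12D_\phi(x^k,x^{k-1})+\tfrac12D_\phi(y^{k-1},x^{k-1}),\qquad p^k=\nabla\phi(x^k)-\nabla\phi(x^{k-1}).$$
The constant $b$ depends on $\varepsilon$ but not on the damping sequence.
\end{lemma}

Below, a \emph{run} is a sequence generated by Algorithm \ref{Alg:1}, or by Algorithm \ref{Alg:2} with $g=0$ and a fixed $\varepsilon\in(0,\varepsilon_0]$.

\subsection{Stationary Convergence}
\begin{lemma}\label{Lem:3}
The set $\mathcal V$ of values of $\Psi$ at its critical points in $\Omega$ is finite. For every run, $H_k$ converges to some $\zeta\in\mathcal V$, and $\{x^k\}$ has a cluster point that is critical and has value $\zeta$.
\end{lemma}
The limit $\zeta$ may depend on the damping sequence. Since $\mathcal V$ is finite, the constants attached to $\zeta$ below can still be fixed before the damping sequence is chosen.

\subsection{Global Convergence and Accelerated Rates}
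We first introduce the substitute for convexity.

\begin{definition}
Let $\zeta\in\R$, $s>0$ and $A\ge1$. A map $v:\Omega\to\R^d$ is an \emph{$A$-radial field for $(\zeta,s)$} if it is $A$-Lipschitz, $\|v\|\le A$, and
\begin{align}\label{Eq:radial}
\langle\xi,v(x)\rangle\ge s-A(1+\|\xi\|)\,|\Psi(x)-\zeta-s|\qquad\text{for all }x\in\Omega,\ \xi\in\hat\partial\Psi(x).
\end{align}
\end{definition}
If $\Psi$ is convex and attains its minimum $\zeta$ at $x^*$, then $x-x^*$ is such a field for every $s$. In general the field has to depend on $s$. What matters is that $A$ does not.

\begin{theorem}\label{Thm:radial}
Let $\min\Psi\le\zeta\le\Psi(x^0)$ and $Z_\zeta:=\{x:\Psi(x)\le\zeta\}$. There are $A\ge1$, $a\in(0,\frac14]$, $s_0\in(0,1)$ and a relatively open dense subset $\mathcal R_\zeta$ of $Z_\zeta$ with the following properties.
\begin{enumerate}[(i)]
\item For all $0<s\le s_0$ and $\hat x\in\Omega$, there is an $A$-radial field for $(\zeta,s)$ with $\|v(\hat x)\|\le As^a$.
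\item For each $\tilde x\in\mathcal R_\zeta$ there is $\rho>0$ such that, for all $0<s\le\rho$ and $\hat x\in Z_\zeta\cap B_\rho(\tilde x)$, there is an $A$-radial field for $(\zeta,s)$ with $v(\hat x)=0$.
\item $\mathcal R_\zeta$ is invariant under the linear isometries that preserve $\Psi$.
\end{enumerate}
\end{theorem}

We fix such sets $\mathcal R_\zeta$ and call a local minimizer $\tilde x\in\Omega$ \emph{regular} if $\tilde x\in\mathcal R_{\Psi(\tilde x)}$. The local minimizers with value $\zeta$ form a relatively open subset of $Z_\zeta$, so the regular ones are open and dense among them. In particular, every strict local minimizer is regular. By (iii), so is every local minimizer that is strict modulo a group of linear isometries preserving $\Psi$, such as a global phase or the rotations of a matrix factor.

The next lemma turns a radial field into a decrease of $H_k$ over about $1/\gamma_k$ iterations. It is a discrete virial estimate. Testing Newton's equation against a vector field adapted to the potential is classical in mechanics, and Palamodov \cite{Pal} used singularity theory to seek such fields in the study of unstable equilibria. Theorem \ref{Thm:radial} is related to the bi-Lipschitz contact triviality of families of functions \cite{RV}, here applied to the family $\Psi-\zeta-s$ with bounds as $s\to0$.

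\begin{lemma}\label{Lem:4}
There is $c\in(0,1)$, depending only on $A$ and $b$, such that the following holds for every run and all large $k$. Let $\zeta=\lim_iH_i$, $s=H_k-\zeta$ and $N=\lceil1/\gamma_k\rceil$. If $s>0$, $\Lambda>0$, and $v$ is an $A$-radial field for $(\zeta,s)$ with $\|v(x^k)\|\le\Lambda$, then
$$H_k-H_{k+2N}\ge c\,\min\Big\{s,\ \frac{s^2}{\Lambda^2\gamma_k^2}\Big\}.$$
\end{lemma}

The second term in the minimum grows like $N^2$, whereas the usual bound for $N$ steps of BPG grows like $N$. This leads to the main result.

\begin{theorem}\label{Thm:main}
Let Assumptions \ref{As:A} and \ref{As:B} hold. Consider Algorithm \ref{Alg:1}, or Algorithm \ref{Alg:2} with $g=0$ and $\varepsilon\le\varepsilon_0$. There are $q>2$ and $\eta_0>0$, depending only on $f,g,h,\lambda,x^0$ (and $\varepsilon$), such that every run with $\eta\le\eta_0$ has the following properties.
\begin{enumerate}[(i)]
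\item $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a critical point $\tilde x$ of $\Psi$.
\item There is a constant $C$, depending on the run, such that $\Psi(x^k)-\Psi(\tilde x)\le C\gamma_k^{\,q}$ for all $k$.
\item Suppose that $\tilde x$ is a regular local minimizer, that $\Psi$ has KL exponent $\theta\in(\frac12,1)$ at $\tilde x$, and that $\eta\le(2\theta-1)\eta_0$. Then
$$\Psi(x^k)-\Psi(\tilde x)=O\Big(\gamma_k^{\frac{2}{2\theta-1}}\Big),\qquad \|x^k-\tilde x\|=O\Big(\gamma_k^{\frac{2(1-\theta)}{2\theta-1}}\Big).$$
\end{enumerate}
\end{theorem}

For the first sequence in \eqref{Eq:examples} with $\alpha$ large, the bounds in (iii) are the squares of those in \eqref{Eq:BPGrate}. The second sequence has $\eta=0$. It therefore needs no knowledge of $\eta_0$ or $\theta$, and it costs only logarithmic factors. Because $q>2$, the bound in (ii) is $o(n^{-2})$ for both sequences, where $n$ is the total number of subproblems solved.

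\begin{corollary}\label{Cor:1}
Consider a run with $\eta\le\eta_0$.
\begin{enumerate}[(i)]
\item For Algorithm \ref{Alg:1}, $\Psi(x^k)$ decreases to $\Psi(\tilde x)$ and $\min_{k\le i\le2k}\dist^2(0,\partial\Psi(z^i))=O(\gamma_k^{\,q}/k)$. If $\Psi$ has KL exponent $\frac12$ at $\tilde x$, the values converge linearly.
\item Algorithm \ref{Alg:2} restarts only finitely many times. Thus, for $h=\frac12\|\cdot\|^2$, it eventually coincides with Nesterov's method with $\beta_k=1-\gamma_k$.
\end{enumerate}
\end{corollary}

We end with a comparison. For $g=0$, the iteration of \cite{ZZP} is
\begin{align}\label{Eq:iBPG}
\nabla h(x^{k+1})=\nabla h(x^k)-\lambda_k\nabla f(x^k)+\beta_k(x^k-x^{k-1}),\qquad x^{-1}=x^0,
\end{align}
and $\beta_k=0$ gives BPG.

\begin{proposition}\label{Prop:lower}
Let $d=1$, $g=0$, $h(x)=\frac14x^4+\frac12x^2$ and
$$f(x)=\frac{(x-1)^\nu}{1+(x-1)^{\nu-2}},\qquad \nu\ge4\text{ even}.$$
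Assumptions \ref{As:A} and \ref{As:B} hold with $L=\sup|f''|$. If $x^0>1$ is close enough to $1$, there is $c_0>0$ such that \eqref{Eq:iBPG} satisfies $f(x^k)\ge c_0k^{-\nu/(\nu-2)}$ for all $k\ge1$, for every choice of $\lambda_k\in(0,1/L]$ and $\beta_k\in[0,1]$.
\end{proposition}

\begin{remark}
The only critical point of this $f$ is the strict minimizer $1$, where $f=0$ and $\theta=1-1/\nu$. Theorem \ref{Thm:main}(iii) gives $f(x^k)=O(k^{-2\nu/(\nu-2)})$ for both algorithms when $\alpha$ is large. Letting $\nu$ grow shows that no order greater than one holds for BPG or for \eqref{Eq:iBPG} on the whole class considered here.
\end{remark}

\section*{Appendix}
\subsection*{A\quad Proof of Proposition \ref{Prop:1}}
The function minimized in \eqref{Eq:sub} equals $\Psi(x)-D_f(x,y)+\lambda^{-1}D_h(x,y)=\Psi(x)+D_\phi(x,y)$. It is proper, lower semicontinuous and coercive, so it has a minimizer. This gives the first part of \eqref{Eq:env}, and Fermat's rule gives the second. \qed

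\subsection*{B\quad Proofs of Lemmas \ref{Lem:1} and \ref{Lem:2}}
Fix a closed ball $\mathcal B$ that contains $\Omega+B_1(0)$. On $\mathcal B$, the gradients and Hessians of $f$ and $\phi$ are bounded and Lipschitz. In this subsection $C$ and the constants in $O(\cdot)$ depend only on $f,g,h,\lambda,x^0$.

\medskip\noindent\textbf{Proof of Lemma \ref{Lem:1}.}
Suppose that $x^k\in\Omega$, and write $x=x^k$, $u=u^k$, $y_t=x+tu$ and $\delta_k=\Psi(x^k)-\Psi(x^{k+1})$. Since $\|u\|\le1$, we have $y_t\in\mathcal B$ for $0\le t\le1$.

The function $\psi(t)=E_\lambda(y_t)-\Psi(x)+t\Delta_k$ satisfies $\psi(0)\le0$ by \eqref{Eq:env}, and $\psi(1)\ge0$ by the definition of $\Del@{}$\unskip$\!$ $\Delta_k$. Hence the bisection preserves $\psi(l)\le0\le\psi(r)$. From $\psi(l)\le0$ and \eqref{Eq:env},
$$\Psi(x^{k+1})\le\Psi(z^k)\le\Psi(x)-D_\phi(z^k,y^k).$$
So $z^k,x^{k+1}\in\Omega$. Since also $\Psi(x^{k+1})\le\Psi(\hat z^k)\le E_\lambda(y_1)$, we obtain
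\begin{align}\label{Eq:B1}
\Delta_k\le\delta_k,\qquad \|\xi^k\|^2\le C\|z^k-y^k\|^2,\qquad \|z^k-y^k\|^2\le\tfrac2m\delta_k .
\end{align}

Next use $\psi(r)\ge\psi(l)$, and take $z^k$ as a competitor in the definition of $E_\lambda(y_r)$:
$$-(r-l)\Delta_k\le E_\lambda(y_r)-E_\lambda(y_l)\le D_\phi(z^k,y_r)-D_\phi(z^k,y_l)=\int_l^r\langle\nabla^2\phi(y_t)(y_t-z^k),u\rangle\,dt .$$
For $t\in[l,r]$, the Lipschitz continuity of $\nabla^2\phi$ gives
$$\nabla^2\phi(y_t)(y_t-z^k)=\xi^k+O\big(\|y^k-z^k\|^2+(r-l)\|u\|\big).$$
Divide by $r-l$ and use \eqref{Eq:B1}, $\|u\|\le1$ and $r-l\le\gamma_k^2$. This yields
$$-\langle\xi^k,u\rangle\le C\delta_k+C\gamma_k^2\|u\|^2 .$$
Expanding $\|(1-\gamma_k)u-\lambda\xi^k\|^2$, we find a constant $C_1$ such that, for all large $k$,
$$\|u^{k+1}\|^2\le\big((1-\gamma_k)^2+C\gamma_k^2\big)\|u^k\|^2+C_1\delta_k\le(1-\gamma_k)\|u^k\|^2+C_1\delta_k .$$
With $M=1/(2C_1)$ it follows that
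\begin{align}\label{Eq:B2}
H_k-H_{k+1}\ge\tfrac12\delta_k+M\gamma_k\|u^k\|^2,\qquad\text{so}\qquad \delta_k+\|u^k\|^2\le CK_k .
\end{align}

Both $H_k$ and $\Psi(x^k)$ converge, so $\|u^k\|$ converges. Its limit is zero, because $\sum\gamma_k\|u^k\|^2<\infty$ and $\sum\gamma_k=\infty$. Also $\xi^k\to0$ by \eqref{Eq:B1}. The projection in Step 5 is therefore eventually inactive, and then $p^{k+1}-p^k+\xi^k=-\gamma_kp^k$. Together with \eqref{Eq:B2}, this proves (H3).

Condition (H2) follows from $0\le H_k-\Psi(z^k)\le\delta_k+M\|u^k\|^2$ and $\xi^k\to0$. For (H1), the estimates above bound $\|z^k-x^k\|^2$, $\|p^{k+1}\|^2$ and $\|\xi^k\|^2$ by $C(\delta_k+\|u^k\|^2)$. It remains to bound the step when $x^{k+1}=\hat z^k$. In that case \eqref{Eq:env} gives
$$\tfrac m2\|x^{k+1}-x-u\|^2\le D_\phi(x^{k+1},y_1)\le\delta_k+D_\phi(x,y_1)\le\delta_k+C\|u\|^2 .$$
Now (H1) follows from \eqref{Eq:B2}. \qed

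\medskip\noindent\textbf{Proof of Lemma \ref{Lem:2}.}
Put $y^{-1}=x^0$, so that $H_0=\Psi(x^0)$. We show by induction that $H_k$ is nonincreasing, which keeps the iterates in $\Omega$. Write $\gamma=\gamma_k$, $\beta=\beta_k$ and
$$w_0=y^{k-1}-x^{k-1},\qquad w_1=x^k-x^{k-1},\qquad w_2=x^{k+1}-x^k .$$
Note that $\|y^i-x^i\|\le\varepsilon\gamma_i\le1$ for every $i$.

\emph{Restart steps.} Here $y^k=x^k$, and \eqref{Eq:env} gives $\Psi(x^{k+1})+D_\phi(x^{k+1},x^k)\le\Psi(x^k)$. Therefore
\begin{align}\label{Eq:B3}
H_k-H_{k+1}\ge\tfrac12D_\phi(x^{k+1},x^k)+\tfrac12D_\phi(x^k,x^{k-1})\ge\tfrac m4\big(\|w_1\|^2+\|w_2\|^2\big).
\end{align}

\emph{Inertial steps.} Here $k\ge1$, $\|w_1\|\le\varepsilon\gamma$ and $\|w_0\|\le\varepsilon\gamma_{k-1}\le2\varepsilon\gamma$. Since $g=0$, the optimality condition of step $i\ge0$ can be written in two ways:
\begin{align}\label{Eq:B4}
\nabla f(x^{i+1})=\nabla\phi(y^i)-\nabla\phi(x^{i+1}),\qquad \lambda^{-1}\nabla h(x^{i+1})=\nabla\phi(y^i).
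\end{align}
The second identity with $i=k$ and the strong convexity of $h$ give $\|x^{k+1}-y^k\|\le\frac\lambda\sigma\|\nabla f(y^k)\|$. The first with $i=k-1$ gives $\|\nabla f(x^k)\|\le C(\|w_0\|+\|w_1\|)$. Hence
$$\rho:=\|w_0\|+\|w_1\|+\|w_2\|\le C\varepsilon\gamma,$$
and $x^{k+1}\in\mathcal B$ if $\varepsilon_0$ is small enough.

Let $G=\nabla^2\phi(x^k)$, and let $(\cdot,\cdot)$ and $|\cdot|$ be the inner product and norm defined by $G$. By \eqref{Eq:B4},
$$\nabla f(x^k)=G(w_0-w_1)+O(\rho^2),\qquad \nabla f(x^{k+1})=G(\beta w_1-w_2)+O(\rho^2).$$
As in \cite{MT}, we estimate the change of $f$ by the trapezoidal rule:
$$f(x^{k+1})-f(x^k)=\tfrac12(w_0-\gamma w_1-w_2,\,w_2)+O(\rho^3).$$
Up to $O(\rho^3)$, the Bregman terms in $H_k$ add up to $\frac14(|w_1|^2+|w_0|^2)$, and those in $H_{k+1}$ add up to $\frac14(|w_2|^2+\beta^2|w_1|^2)$. Thus
\begin{align}\label{Eq:B5}
H_k-H_{k+1}=\tfrac14|w_0-w_2|^2+\tfrac\gamma2(w_1,w_2)+\tfrac{\gamma(2-\gamma)}4|w_1|^2+O(\rho^3).
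\end{align}
The monotonicity of $\nabla h$ and \eqref{Eq:B4} give $\langle\nabla\phi(y^k)-\nabla\phi(y^{k-1}),w_2\rangle\ge0$. Since $y^k-y^{k-1}=(2-\gamma)w_1-w_0$, this implies
$$(2-\gamma)(w_1,w_2)\ge(w_0,w_2)-C\rho^3=\tfrac12\big(|w_0|^2+|w_2|^2-|w_0-w_2|^2\big)-C\rho^3 .$$
Substitute into \eqref{Eq:B5} and use $\gamma\le\frac12$, $G\succeq mI$ and $\rho\le C\varepsilon\gamma$. For $\varepsilon_0$ small enough,
\begin{align}\label{Eq:B6}
H_k-H_{k+1}\ge\tfrac\gamma8\big(|w_0|^2+|w_1|^2+|w_2|^2\big)-C\rho^3\ge\tfrac{m\gamma}{16}\big(\|w_1\|^2+\|w_2\|^2\big).
\end{align}
This completes the induction.

By \eqref{Eq:B3} and \eqref{Eq:B6}, $\|w_1\|^2+\|w_2\|^2\le CK_k$ at every step. Since $\|\xi^k\|+\|p^{k+1}\|\le C(\|w_1\|+\|w_2\|)$, condition (H1) holds and $\xi^k$ is bounded. Condition (H2) follows from
$$H_k-\Psi(z^k)=\gamma K_k+\tfrac12D_\phi(x^{k+1},x^k)+\tfrac12D_\phi(y^k,x^k).$$
Finally, $p^{k+1}-p^k+\xi^k=\nabla\phi(y^k)-\nabla\phi(x^k)-p^k$. At an inertial step this equals $-\gamma Gw_1+O(\|w_1\|^2)$. At a restart with $k\ge1$ it equals $-p^k$, and \eqref{Eq:B3} gives
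$$\|p^k\|\le C\|w_1\|\le\frac{C\|w_1\|^2}{\varepsilon\gamma}\le\frac{C'}{\varepsilon}K_k .$$
So (H3) holds in both cases. \qed

\subsection*{C\quad Proof of Lemma \ref{Lem:3}}
The function $\min\{\Psi,\Psi(x^0)+1\}$ is lower semicontinuous. It is definable, because it is subanalytic, bounded, and constant outside a compact set. It has the same subdifferentials as $\Psi$ at the points of $\Omega$. Hence $\mathcal V$ is finite.

The sequence $H_k$ is eventually nonincreasing and is bounded below by $\min\Psi$, so it has a limit $\zeta$ and $\sum\gamma_kK_k<\infty$. Since $\sum\gamma_k=\infty$, there is a subsequence along which $K_k\to0$ and $x^k$ tends to some $\bar x\in\Omega$. Along this subsequence, (H1) and (H2) give $z^k\to\bar x$, $\xi^k\to0$ and $\Psi(z^k)\to\zeta$. Also $y^k\to\bar x$, since $m\|y^k-z^k\|\le\|\xi^k\|$.

Lower semicontinuity gives $\Psi(\bar x)\le\zeta$. The inequality $\Psi(z^k)\le\Psi(\bar x)+D_\phi(\bar x,y^k)$ gives the reverse. So $\Psi(z^k)\to\Psi(\bar x)=\zeta$, and $0\in\partial\Psi(\bar x)$ by the definition of the limiting subdifferential. \qed

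\subsection*{D\quad Proof of Theorem \ref{Thm:radial}}
We stratify the family of shifted epigraphs after shrinking its member with parameter $s$ by the factor $s^2$. This scaling is what makes the Lipschitz constants independent of $s$. Let
$$\mathcal A=\{(s,x,t):\ 0\le s\le1,\ \Psi(x)\le\zeta+s+t\le\Psi(x^0)\}.$$
This set is compact and subanalytic. Choose a closed cube $Q\subset\R^{d+1}$, centered at the origin, with $\mathcal A\subset[0,1]\times Q$. Then $\Omega\times\{0\}\subset Q$. We write points of $Q$ as $\omega=(x,t)$ and define
$$\Theta(s,\omega)=(s,s^2\omega),\qquad e(s,Y)=(s,2Y)\quad\text{for }(s,Y)\in\R\times\R^{d+1}.$$
The map $\Theta$ is a diffeomorphism of $\{s>0\}$, and it carries the field $s\,\partial_s$ to the linear field $e$.

Apply Theorem \ref{Thm:strat} to $X=\Theta([0,1]\times Q)$ and the subsets $\{0\}$,
$$X_1=\Theta(\mathcal A),\qquad X_2=\Theta\big([0,1]\times(Q\cap\{t=0\})\big),\qquad X_3=\Theta\big([0,1]\times Z_\zeta\times\{0\}\big).$$
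In particular $0\in S^0$. Taking $W=S^{j-1}\cup\{P\}$ in that theorem gives the following property.
\begin{description}
\item[(E)] If $j\ge1$, $P\in S^j\setminus S^{j-1}$ and $u\in T_P$, there is a stratified field on $X$ that equals $u$ at $P$ and has Lipschitz constant at most $C_0\|u\|/\dist(P,S^{j-1})$.
\end{description}

\medskip\noindent\textbf{Step 1: stratified fields give radial fields.}
We claim that for each $\ell$ there are $A',s'>0$ with the following property. Let $0<s\le s'$, $\hat x\in\Omega$, $P=\Theta(s,\hat x,0)$ and $0\le\kappa\le1$. Let $w$ be an $\ell$-Lipschitz stratified field on $X$ with $\|w(P)-e(P)\|\le\kappa s^2$. Then there is an $A'$-radial field $v$ for $(\zeta,s)$ with $\|v(\hat x)\|\le A'\kappa$.

In this step $C$ depends only on $\ell$ and $Q$. Define $n_0:Q\to\R$ and $n:Q\to\R^{d+1}$ by
$$(n_0(\omega),n(\omega))=s^{-2}(w-e)(\Theta(s,\omega)).$$
This map is $(\ell+2)$-Lipschitz and has norm at most $\kappa$ at $(\hat x,0)$, so it is bounded by $C$. At $(s,\omega)$, the pull-back of $w$ by $\Theta$ is the vector $(\tau(\omega),V(\omega))$, where
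$$\tau(\omega)=s+s^2n_0(\omega),\qquad V(\omega)=n(\omega)-2s\,n_0(\omega)\,\omega .$$
Thus $V$ is $C$-Lipschitz, $\|V\|\le C$ and $\|V(\hat x,0)\|\le C\kappa$. Also $\tau\ge s/2$ if $s'$ is small enough. Split $V=(V_1,V_2)\in\R^d\times\R$. Since $X_2$ is a union of strata, $V_2(x,0)=0$.

Let $x\in\Omega$, $\xi\in\hat\partial\Psi(x)$ and $t=\Psi(x)-\zeta-s$. Then $(s,x,t)\in\mathcal A$. Since $X_1$ is a union of strata, there is a $C^1$ curve $r\mapsto(s_r,x_r,t_r)$ in $\mathcal A$, defined for $r$ near $0$, that passes through $(s,x,t)$ at $r=0$ with velocity $(\tau(x,t),V(x,t))$. Along this curve,
$$\langle\xi,x_r-x\rangle-o(|r|)\le\Psi(x_r)-\Psi(x)\le(s_r-s)+(t_r-t).$$
Since $r$ takes both signs, we get
$$\langle\xi,V_1(x,t)\rangle=\tau(x,t)+V_2(x,t)\ge s/2-C|t| .$$
Moreover $\|V_1(x,t)-V_1(x,0)\|\le C|t|$. Hence $v(x):=2V_1(x,0)$ satisfies \eqref{Eq:radial} with constant $2C$, and the claim follows.

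\medskip\noindent\textbf{Step 2: $e$ is almost tangent to the strata.}
For $0<s\le1$ let
$$\mu(s)=\sup\{s^{-2}\dist(e(P),T_P):\ P=\Theta(s,\omega),\ \omega\in Q\}.$$
This is a finite definable function. Choose a definable curve $\omega(s)\in Q$ that attains at least half of the supremum, and put $P(s)=\Theta(s,\omega(s))$. For small $s$, the curve $P(s)$ is $C^1$ and stays in one stratum. Therefore
$$sP'(s)=e(P(s))+(0,s^3\omega'(s))\in T_{P(s)},$$
and $\mu(s)\le2s\|\omega'(s)\|$. By the Puiseux expansion of $\omega$, there are $a\in(0,\frac14]$ and $C_2$ such that
\begin{align}\label{Eq:D1}
\dist(e(P),T_P)\le C_2s^{2+a}\qquad\text{for all }P=\Theta(s,\omega)\in X\text{ with $s$ small enough.}
\end{align}

\medskip\noindent\textbf{Step 3: proof of (i).}
We prove the following statement by induction on $j$. There are $\ell_j,s_j>0$ such that, for every $P\in S^j$ with first coordinate $s\le s_j$, some $\ell_j$-Lipschitz stratified field $w$ on $X$ satisfies
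\begin{align}\label{Eq:D2}
\|w(P)-e(P)\|\le\ell_js^{2+a}.
\end{align}
The set $S^0$ is finite. So for $j=0$ and $s_0$ small, the only point to consider is $P=0$, and $w=0$ works.

Let $P\in S^j\setminus S^{j-1}$, let $P'$ be a nearest point of $S^{j-1}$, and put $\delta=\|P-P'\|$. Since $0\in S^{j-1}$, we have $\delta\le\|P\|\le2s$ for small $s$. The first coordinate of $P'$ is thus at most $3s$. For $s_j\le s_{j-1}/3$, the induction hypothesis at $P'$ gives an $\ell_{j-1}$-Lipschitz stratified field $w$ with
$$\|w(P)-e(P)\|\le\ell_{j-1}(3s)^{2+a}+(\ell_{j-1}+2)\delta .$$
If $\delta\le s^{2+a}$, this field satisfies \eqref{Eq:D2} with a larger constant.

Suppose now that $\delta>s^{2+a}$. By \eqref{Eq:D1}, there is $u\in T_P$ with $\|u-e(P)\|\le C_2s^{2+a}$. Then $u-w(P)\in T_P$ and $\|u-w(P)\|\le C\delta$, where $C$ depends only on $\ell_{j-1}$ and $C_2$. By (E), there is a $C_0C$-Lipschitz stratified field equal to $u-w(P)$ at $P$. Adding it to $w$ gives a field that equals $u$ at $P$. This completes the induction.

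For $j=d+2$ we have $S^j=X$. Put $\ell=\ell_{d+2}+1$, and let $A'$ be the constant of Step 1 for this $\ell$. Applying Step 1 with $\kappa=\ell_{d+2}s^a$ proves (i), with $A=\max\{1,\ell A'\}$ and $s_0$ small enough.

\medskip\noindent\textbf{Step 4: proof of (ii) and (iii).}
For $0\le i\le d$ let
$$Y_i=\{(s,\omega)\in(0,1]\times Q:\Theta(s,\omega)\in S^i\},\qquad \Sigma_i=\{x:(0,x,0)\in\overline{Y_i}\}.$$
The set $\Sigma_i$ is closed and definable. It has dimension less than $i$, because $\dim Y_i\le i$ and $Y_i$ does not meet $\{s=0\}$. In particular $\Sigma_0$ is empty.

Let $\mathcal R_\zeta$ consist of the points $\tilde x\in Z_\zeta$ such that, for some $i$, the set $Z_\zeta$ is an $i$-dimensional $C^1$ submanifold near $\tilde x$ and $\tilde x\notin\Sigma_i$. This set is open and dense in $Z_\zeta$.

Fix $\tilde x\in\mathcal R_\zeta$ and the corresponding $i$. There is $\rho_1>0$ such that
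\begin{align}\label{Eq:D3}
\dist(\Theta(s,\hat x,0),S^i)\ge\rho_1s^2\qquad\text{for }0<s\le\rho_1,\ \hat x\in Z_\zeta\cap B_{\rho_1}(\tilde x).
\end{align}
Otherwise there would be $s\to0$, $\hat x\to\tilde x$ and points $\Theta(\bar s,\bar\omega)\in S^i$ at distance $o(s^2)$ from $\Theta(s,\hat x,0)$. This forces $\bar s/s\to1$ and $\bar\omega\to(\tilde x,0)$, which contradicts $\tilde x\notin\Sigma_i$.

Let $P=\Theta(s,\hat x,0)$ with $0<s\le\rho$ and $\hat x\in Z_\zeta\cap B_\rho(\tilde x)$, where $\rho\le\rho_1$ is small. Near $P$, the set $X_3$ is a manifold of dimension $i+1$, and $e(P)$ is tangent to it. The stratum through $P$ lies in $X_3$, and by \eqref{Eq:D3} its dimension exceeds $i$. So this stratum has dimension $i+1$ and $e(P)\in T_P$.

Take the field $w$ of Step 3. By (E), \eqref{Eq:D2} and \eqref{Eq:D3}, there is a stratified field equal to $e(P)-w(P)$ at $P$ whose Lipschitz constant is at most $C_0\ell_{d+2}s^a/\rho_1$. This constant is at most $1$ if $\rho$ is small enough. The sum of the two fields is then $\ell$-Lipschitz and equals $e(P)$ at $P$. Step 1 with $\kappa=0$ proves (ii), with the same $A$.

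Finally, let $U$ be a linear isometry that preserves $\Psi$. If $v$ is an $A$-radial field for $(\zeta,s)$, so is $x\mapsto Uv(U^{-1}x)$. We may therefore replace $\mathcal R_\zeta$ by the union of its images under all such $U$, which gives (iii). \qed

\subsection*{E\quad Proof of Lemma \ref{Lem:4}}
Here $C\ge1$ depends only on $A$ and $b$. Put $D=H_k-H_{k+2N}$, $I=\{k,\dots,k+2N-1\}$ and $v_i=v(x^i)$. For $i\in I$ we have $1/\gamma_i\le1/\gamma_k+2N\le3N$. With the Cauchy--Schwarz inequality, this gives
\begin{align}\label{Eq:E1}
\sum_{i\in I}K_i\le3ND,\qquad \sum_{i\in I}\sqrt{K_i}\le3N\sqrt D .
\end{align}
By (H1) and the Lipschitz continuity of $v$,
$$\|v_i\|\le\bar\Lambda:=\Lambda+3A\sqrt b\,N\sqrt D\qquad\text{for }k\le i\le k+2N .$$
Introduce the weights $\chi_i=\min\{i-k,\,k+2N-i\}/N$. They lie in $[0,1]$, vanish at $k$ and $k+2N$, and have sum $N$. We estimate
$$J:=\sum_{i\in I}\chi_i\langle\xi^i,v_i\rangle$$
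from both sides.

\emph{Lower bound.} Since $\zeta+s=H_k$, condition (H2) gives $|\Psi(z^i)-\zeta-s|\le bK_i+D$ for $i\in I$. Apply \eqref{Eq:radial} at $z^i$ and use (H1):
$$\langle\xi^i,v_i\rangle\ge\langle\xi^i,v(z^i)\rangle-A\|\xi^i\|\,\|z^i-x^i\|\ge s-C(K_i+D).$$
By \eqref{Eq:E1}, it follows that $J\ge Ns-CND$.

\emph{Upper bound.} Write $\xi^i=p^i-p^{i+1}+r^i$, where $r^i$ is the vector bounded in (H3). Summation by parts gives
$$J=\sum_{i\in I}\langle p^{i+1},\chi_{i+1}v_{i+1}-\chi_iv_i\rangle+\sum_{i\in I}\chi_i\langle r^i,v_i\rangle .$$
By (H1), the $i$-th term of the first sum is at most $\sqrt{bK_i}\,(\bar\Lambda/N+A\sqrt{bK_i})$. Since $\|v_i\|\le\min\{\bar\Lambda,A\}$, the $i$-th term of the second sum is at most $b\bar\Lambda\gamma_k\sqrt{K_i}+bAK_i$. Using \eqref{Eq:E1} and $N\gamma_k\le\frac32$, we get
$$J\le C\big(\bar\Lambda\sqrt D+ND\big)\le C\big(\Lambda\sqrt D+ND\big).$$

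Combine the two bounds and divide by $N\ge1/\gamma_k$:
$$s\le C\big(D+\Lambda\gamma_k\sqrt D\big).$$
One of the two terms in the parentheses is at least $s/(2C)$. This proves the lemma with $c=1/(4C^2)$. \qed

\subsection*{F\quad Proofs of Theorem \ref{Thm:main} and Corollary \ref{Cor:1}}
\textbf{Proof of Theorem \ref{Thm:main}.}
Apply Theorem \ref{Thm:radial} to each element of the finite set $\mathcal V$. Let $A$ be the largest of the resulting constants and $a_0\le\frac14$ the smallest of the exponents. Let $c$ be given by Lemma \ref{Lem:4}, and put
$$q=\frac{2}{1-2a_0}>2,\qquad \eta_0=\frac{c}{24}.$$
These numbers do not depend on the damping sequence.

Consider a run. Let $\zeta=\lim H_k\in\mathcal V$ and $s_k=H_k-\zeta$. If $s_k=0$ for some large $k$, then (H1) shows that $x^k$ is eventually constant, and all conclusions follow from Lemma \ref{Lem:3}. So assume that $s_k>0$ for all large $k$.

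\medskip\noindent\emph{Claim.} Let $a\in(0,\frac12)$ and $B>0$, and suppose that $\eta\le c(1-2a)/12$. Suppose also that for all large $k$ there is an $A$-radial field for $(\zeta,s_k)$ with $\|v(x^k)\|\le Bs_k^a$. Then
\begin{align}\label{Eq:F1}
s_k=O\Big(\gamma_k^{\frac{2}{1-2a}}\Big),\qquad \sum_{i\ge k}\|x^{i+1}-x^i\|=O\Big(\gamma_k^{\frac{2a}{1-2a}}\Big).
\end{align}

To prove the claim, put $\eta'=c(1-2a)/6>\eta$. Take $k_0$ so large that, from $k_0$ on, Lemma \ref{Lem:4} applies and $\gamma_{k+1}^{-1}-\gamma_k^{-1}\le\eta'$. Define
$$N_j=\lceil1/\gamma_{k_j}\rceil,\qquad k_{j+1}=k_j+2N_j,\qquad D_j=s_{k_j}-s_{k_{j+1}},\qquad R_j=\frac{s_{k_j}^{1-2a}}{B^2\gamma_{k_j}^2}.$$
Lemma \ref{Lem:4} and the choice of $k_0$ give
\begin{align}\label{Eq:F2}
D_j\ge c\,s_{k_j}\min\{1,R_j\},\qquad \frac{\gamma_{k_j}}{\gamma_{k_{j+1}}}\le1+2N_j\gamma_{k_j}\eta'\le1+3\eta'\le2 .
\end{align}
If $R_j\ge1$, then
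$$R_{j+1}\le(1-c)^{1-2a}(1+3\eta')^2R_j\le e^{-c(1-2a)+6\eta'}R_j=R_j .$$
If $R_j<1$, then $R_{j+1}\le4$. Hence $R_j\le\bar R:=\max\{R_0,4\}$ for all $j$. This is the first bound in \eqref{Eq:F1} at the indices $k_j$.

Since $\min\{1,R_j\}\ge R_j/\bar R$, inequality \eqref{Eq:F2} also gives $\sqrt{D_j}\ge c'N_js_{k_j}^{1-a}$ for some $c'>0$. By (H1), \eqref{Eq:E1} and the concavity of $s\mapsto s^a$,
$$\sum_{k_j\le i<k_{j+1}}\|x^{i+1}-x^i\|\le3\sqrt b\,N_j\sqrt{D_j}\le\frac{3\sqrt b}{c'}\,D_js_{k_j}^{a-1}\le\frac{3\sqrt b}{ac'}\big(s_{k_j}^a-s_{k_{j+1}}^a\big).$$
Summing over $j$ gives the second bound in \eqref{Eq:F1} at the indices $k_j$. For $k_j\le k<k_{j+1}$ both bounds follow by monotonicity, because $\gamma_{k_j}\le2\gamma_k$. This proves the claim.

\medskip\noindent\emph{Parts (i) and (ii).} By Theorem \ref{Thm:radial}(i) with $\hat x=x^k$, the claim applies with $a=a_0$ and $B=A$. Indeed, $\eta\le c/24\le c(1-2a_0)/12$. So $\{x^k\}$ has finite length. By Lemma \ref{Lem:3}, its limit $\tilde x$ is critical and $\Psi(\tilde x)=\zeta$. Finally,
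$$\Psi(x^k)-\Psi(\tilde x)\le s_k=O(\gamma_k^{\,q}).$$

\medskip\noindent\emph{Part (iii).} We first derive an error bound from the KL inequality by a standard argument. Let $c_1$ be the constant in the KL inequality at $\tilde x$, and put
$$c_2=\tfrac12c_1(1-\theta),\qquad F=\max\{\Psi-\zeta,0\}^{1-\theta}.$$
The function $F$ is lower semicontinuous. Let $\hat x^k$ minimize $F+c_2\|\cdot-x^k\|$. Then
$$F(\hat x^k)+c_2\|\hat x^k-x^k\|\le F(x^k)\le s_k^{1-\theta},$$
so $\hat x^k\to\tilde x$ and $F(\hat x^k)\to0$. Suppose that $F(\hat x^k)>0$. By the sum rule, the set
$$\partial F(\hat x^k)=(1-\theta)(\Psi(\hat x^k)-\zeta)^{-\theta}\,\partial\Psi(\hat x^k)$$
contains a vector of norm at most $c_2$. For large $k$ this contradicts the KL inequality. Hence $\hat x^k\in Z_\zeta$ for all large $k$.

Since $\tilde x\in\mathcal R_\zeta$, Theorem \ref{Thm:radial}(ii) provides, for all large $k$, an $A$-radial field for $(\zeta,s_k)$ that vanishes at $\hat x^k$. This field satisfies
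$$\|v(x^k)\|\le A\|x^k-\hat x^k\|\le(A/c_2)\,s_k^{1-\theta}.$$
The claim therefore applies with $a=1-\theta$, for which $1-2a=2\theta-1$. Since $\tilde x$ is a local minimizer, $0\le\Psi(x^k)-\Psi(\tilde x)\le s_k$ for large $k$. Now \eqref{Eq:F1} gives (iii). \qed

\medskip\noindent\textbf{Proof of Corollary \ref{Cor:1}.}
(i) The proof of Lemma \ref{Lem:1} shows that $u^k\to0$. Hence $\Psi(x^k)$ decreases to $\lim H_k=\Psi(\tilde x)$. By \eqref{Eq:B1},
$$\sum_{i\ge k}\|\xi^i\|^2\le C\big(\Psi(x^k)-\Psi(\tilde x)\big)=O(\gamma_k^{\,q}),$$
which gives the bound on the subgradients.

Now suppose that $\theta=\frac12$. We have $z^k\to\tilde x$ and $\Psi(x^{k+1})\le\Psi(z^k)\le\Psi(x^k)$. For large $k$, the KL inequality at $z^k$ and \eqref{Eq:B1} give
$$\Psi(x^{k+1})-\Psi(\tilde x)\le C\|\xi^k\|^2\le C'\big(\Psi(x^k)-\Psi(x^{k+1})\big).$$
This implies linear convergence of the values.

(ii) By \eqref{Eq:B3}, a restart at step $k\ge1$ forces $s_k\ge\frac m4\varepsilon^2\gamma_k^2$. Since $s_k=O(\gamma_k^{\,q})$ with $q>2$, this can happen only finitely often. \qed

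\subsection*{G\quad Proof of Proposition \ref{Prop:lower}}
The function $f$ is rational, smooth and coercive, and $f''$ is bounded. Since $h''\ge1$, the assumptions hold. For $r\ge0$,
$$0\le f'(1+r)=\frac{\nu r^{\nu-1}+2r^{2\nu-3}}{(1+r^{\nu-2})^2}\le\nu r^{\nu-1},\qquad h''(1+r)\ge4 .$$
Put $r_k=x^k-1$, $w_k=x^{k-1}-x^k$ and $B=\nu/L$. Take $r_0\in(0,1)$ so small that
$$\kappa:=\tfrac B2r_0^{\nu-2}<1\qquad\text{and}\qquad(1-\kappa)^{\nu-1}\ge\tfrac12 .$$
We show by induction that $0<r_k\le r_0$ and $0\le w_k\le Br_k^{\nu-1}$. This is clear for $k=0$. If it holds for $k$, then \eqref{Eq:iBPG} gives
$$0\le h'(x^k)-h'(x^{k+1})=\beta_kw_k+\lambda_kf'(x^k)\le2Br_k^{\nu-1}<4r_k\le h'(x^k)-h'(1).$$
So $1<x^{k+1}\le x^k$ and $w_{k+1}\le\frac B2r_k^{\nu-1}$. It follows that $r_{k+1}\ge(1-\kappa)r_k$, and hence $w_{k+1}\le Br_{k+1}^{\nu-1}$. This completes the induction.

By the mean value theorem,
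$$r_{k+1}^{2-\nu}-r_k^{2-\nu}\le(\nu-2)\,r_{k+1}^{1-\nu}w_{k+1}\le(\nu-2)B .$$
Thus $r_k^{2-\nu}\le r_0^{2-\nu}+(\nu-2)Bk$. Since $f(x^k)\ge r_k^\nu/2$, the result follows. \qed

\end{document}
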